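\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\surp}{\mathit{Surp}}
\newcommand{\D}{\mathcal{D}}

\title{Exactly How Gold: The Optimal Score of the Golden Snitch\\ and Its Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large prize at the end of a game gives the weaker team a chance, but makes the earlier play matter less. Huang, Lu, Guo and Kong study this trade-off in a model of Quidditch where the weaker team takes each round with probability $p\le\frac12$ and each round is the last with probability $q$. They show that the Snitch score maximizing expected surprise is zero when $p=\frac12$, and bound it from above when $p<\frac12$. We determine the optimal score in their model for all $p$ and $q$. It is zero on one side of a single curve $q=q_c(p)$. On the other side it is the largest root of an explicit equation, rounded up, and it lies within $1+2/\ln\frac{1-p}{p}$ of a closed-form expression. It never decreases when the match-up becomes more unbalanced or the game becomes longer. As $p\uparrow\frac12$, the curve satisfies $q_c(p)\sim c_*(1-2p)^2$ with an explicit constant $c_*\approx0.353$, and the optimal score jumps across it by an amount of order $1/(1-2p)$.
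\end{abstract}

\section{Introduction}

Spectators enjoy a contest whose likely winner keeps changing. Ely, Frankel and Kamenica~\cite{ely} quantify this by \emph{surprise}, the movement of the audience's belief about the result. When one side is much stronger, the belief hardly moves, and a designer may respond by adding one valuable item that can reverse the result. The Golden Snitch in Quidditch is such a ``Game Changer'': catching it earns a bonus and stops the match.

Huang, Lu, Guo and Kong~\cite{snitch} ask which bonus $x^*$ maximizes the expected surprise. In their model the weaker team takes each round with probability $p\le\frac12$, and each round is the Snitch round with probability $q$. Their main theorem \cite[Theorem 3.1]{snitch} gives a closed form for the surprise, shows that $x^*=0$ when $p=\frac12$, and gives an upper bound $x^*\le\lceil U(p,q)\rceil$ when $p<\frac12$. For fixed $p<\frac12$ and $q\to0$, it also shows that $U=x_0+O(1)$, where
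\[
x_0:=\frac1{2q}\Big(\frac{1-p}{p}-1\Big).
\]
The theorem has no lower bound, so it does not say when a positive bonus is useful. From numerical studies, the authors report that $x^*$ is either zero or near $U$, that it vanishes on a region which they call the \emph{zero area}, and that longer and more unbalanced games need a larger bonus.

\paragraph{This paper} We solve the optimization problem in the same model for all parameters, and find the precise sense in which each of these observations is true. Section~\ref{sec:prob} gives the model and the method. Section~\ref{sec:results} states and proves the results. No proof relies on a computer.

\paragraph{Results overview} Let $p<\frac12$ and $\lambda=\ln\frac{1-p}{p}$.
\begin{itemize}
\item \textbf{General case:} The zero area is bounded by one continuous decreasing curve $q=q_c(p)$. Below the curve, $\lceil\xi\rceil$ is optimal, where $\xi$ is the largest root of an explicit equation. Every positive optimal score exceeds $U-\frac12-\frac2\lambda$. The optimal score is nonincreasing in both $p$ and $q$.
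\item \textbf{Unbalanced match-up:} For fixed $p$ and $q\to0$, we have $\xi=x_0+\frac1{4p}-\frac1{2(1-2p)}+O(q)$. If $p$ may vary as $q\to0$, then $x^*\sim x_0$ holds exactly when $q=o((1-2p)^2)$.
\item \textbf{Near-balanced match-up:} As $p\uparrow\frac12$, we have $q_c(p)\sim c_*(1-2p)^2$ with $c_*\approx0.353$. At the curve the optimal score jumps from $0$ to about $2.30/(1-2p)$, while $U$ is about $2.50/(1-2p)$. So $U-x^*$ is unbounded even where $x^*>0$, and the order $1/\lambda$ of our error bound is the right one in this limit.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{snitch}, and we know of no later improvement of its main theorem. We take from it the model, the two characteristic roots, and the plan of summing surprise over expected visits with the final round treated separately. Claim~\ref{cl:surp} is a rearrangement of its closed form, which we derive again for completeness. Our contribution is the analysis that follows that claim.

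Huang, Kong, Liu, Schoenebeck and Xu~\cite{bonus} optimize the last-round bonus when the number of rounds is fixed. For players of known strength, they study increments of the surprise and show that the optimal bonus is minimal below a threshold and is a rounded root of one equation above it. Our characterization is the counterpart for games of geometric length. Their reduction to the last two rounds uses the fixed horizon, and we do not use it. A different line of work~\cite{bb,ghpr} optimizes entropy-type measures of excitement over continuous win martingales.

Two classical ideas appear in our proofs. One is to derive monotonicity of maximizers from single crossing, as in Milgrom and Shannon~\cite{ms}. The other, going back to Laguerre~\cite{laguerre}, is to apply the rule of signs after dividing a polynomial by a power of $1-\rho$. We prove the instances that we need.

\section{Problem Statement: Quidditch}\label{sec:prob}

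Fix $0<p\le\frac12$ and $0<q<1$, and put $r=1-p$. Gryffindor and Slytherin play independent rounds. A round is a Snitch round with probability $q$ and a goal round otherwise. Independently of its type, Gryffindor takes it with probability $p$. A goal earns one point. The Snitch earns $x\in\{0,1,2,\dots\}$ points and ends the game. The higher total wins, and a tie goes to the team that caught the Snitch.

\subsection{Optimization Goal}

Let $B_i$ be the probability that Gryffindor wins, given the first $i$ rounds.

\begin{definition}[Surprise~\cite{ely,snitch}]
The expected overall surprise is $\surp(x)=\E\sum_i|B_i-B_{i-1}|$, where the sum runs over all rounds played. A score is \emph{optimal} if it maximizes $\surp$ over the nonnegative integers. We write $x^*$ for any optimal score.
\end{definition}

\subsection{Parameters of the Markov Chain}

Gryffindor's lead is a simple random walk that is stopped with probability $q$ at each step. We describe it by
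\[
\kappa=\sqrt{1-4pr(1-q)^2},\qquad a=\frac{1-\kappa}{2r(1-q)},\qquad b=\frac{1-\kappa}{2p(1-q)},\qquad w=ab,\qquad \rho=\frac ab=\frac pr=e^{-\lambda}.
\]
Here $b$ and $a$ are the roots called $\beta$ and $\hat\beta$ in \cite[Section 3.1]{snitch}. Direct substitution gives
\begin{equation}\label{eq:param}
\kappa=\frac{1-w}{1+w},\qquad (1-q)p=\frac a{1+w},\qquad (1-q)r=\frac b{1+w},\qquad q=\frac{(1-a)(1-b)}{1+w},
\end{equation}
and $0<a\le b<1$. The quantity $1-q=(1+\rho)b/(1+\rho b^2)$ is strictly increasing in $b$ and in $\rho$. Hence, for fixed $p$, the map $q\mapsto b$ is a decreasing bijection of $(0,1)$, and for fixed $q$, lowering $p$ raises $b$.

Write $(b,\rho)\prec(b',\rho')$ if $b\le b'$, $\rho\ge\rho'$ and the two pairs differ. We have just seen that
\begin{equation}\label{eq:order}
p'\le p,\quad q'\le q,\quad (p',q')\ne(p,q)\qquad\Longrightarrow\qquad (b,\rho)\prec(b',\rho').
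\end{equation}
Exchanging the teams swaps $a$ with $b$ and $p$ with $r$. For an expression $f$, let $\hat f$ be the result of this swap, and let $\langle f\rangle=f+\hat f$.

\subsection{Method Overview}

\paragraph{Step 1 (Surprise as a polynomial)} Up to a positive factor that does not depend on $x$, the surprise is a symmetric polynomial in $a$ and $b$.

\paragraph{Step 2 (Two candidates)} For $p<\frac12$, the increment $\surp(x+1)-\surp(x)$ becomes strictly concave in $x$ after division by $b^x-a^x$. This leaves two candidates for the optimum: zero and one interior peak.

\paragraph{Step 3 (Single crossing)} Once the peak is as good as zero, moving up in the order $\prec$ makes it strictly better and cannot move it to the left. This gives the curve $q_c$ and the monotonicity. The asymptotics then follow from the explicit formulas.

\section{Results of Quidditch}\label{sec:results}

The results are stated in terms of
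\begin{align*}
P&=b(1-a)(1+w)-a(1+a)(1-b), & Q&=a(1-b^2)(1-w),\\
M&=a^2(1-b)^2+b^2(1-a)^2, & R&=wb(1-a)(1-bw),
\end{align*}
and
\[
L(x)=Qx+(M+\hat Qx)\rho^x+Rw^x+\hat Ra^{2x},\qquad \theta=P/Q.
\]
The numbers $Q,\hat Q,M,R,\hat R$ are positive.

\begin{theorem}[Main theorem]\label{thm:main}
There is a continuous, strictly decreasing function $q_c:(0,\frac12)\to(0,1)$ such that the following hold for all $0<p\le\frac12$ and $0<q<1$.
\begin{itemize}
\item \textbf{Symmetric $p=\frac12$:} $\surp(x)$ is strictly decreasing in $x$.
\item \textbf{Zero area, $p<\frac12$:} If $q>q_c(p)$, zero is the only optimal score. If $q<q_c(p)$, zero is not optimal. If $q=q_c(p)$, both zero and a positive score are optimal.
\item \textbf{Positive optimum, $p<\frac12$ and $q\le q_c(p)$:} The equation
\begin{equation}\label{eq:root}
P(1-\rho^x)=L(x)
\end{equation}
has one or two positive real roots. Let $\xi$ be the largest. The positive optimal scores are exactly the integers in $[\xi,\xi+1]$, and they are at least $3$. Moreover,
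\begin{equation}\label{eq:twosided}
\theta-\frac2\lambda<\xi<\theta.
\end{equation}
\item \textbf{Monotonicity:} If $0<p'\le p$, $0<q'\le q$ and $(p',q')\neq(p,q)$, then every optimal score for $(p',q')$ is at least every optimal score for $(p,q)$.
\end{itemize}
\end{theorem}

One does not need to know $q_c$ to use the theorem. If~\eqref{eq:root} has no positive root, then $x^*=0$. Otherwise the better of $0$ and $\lceil\xi\rceil$ is optimal.

For the asymptotics, define
\[
\mu_*=\min_{y>0}\frac1y\operatorname{arcosh}\frac{e^y}{1+y},\qquad c_*=\frac{\mu_*^{-2}-1}2 .
\]
For $\mu_*\le\mu<1$, let $z(\mu)$ be the largest positive root of $z\coth z=\mu^2+\mu z$.\footnote{These quantities are shown to exist in Section~\ref{sec:approx}. Numerically, $\mu_*\approx0.766$, $c_*\approx0.353$, $z(\mu_*)\approx2.30$ and $\mu_*^2/(1-\mu_*)\approx2.50$. The decimals are not used in any proof.}

\begin{theorem}[Asymptotics]\label{thm:asym}
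Let $0<p<\frac12$.
\begin{itemize}
\item \textbf{Ends of the curve:} $q_c(p)\sim c_*(1-2p)^2$ as $p\to\frac12$, and $1-q_c(p)\sim4p$ as $p\to0$.
\item \textbf{Near-balanced:} Let $p\to\frac12$ with $q\le q_c(p)$ and $q/(1-2p)^2\to c\in(0,c_*]$. Put $\mu=(1+2c)^{-1/2}$. Then the positive optimal scores satisfy
\[
(1-2p)\,x^*\to z(\mu),\qquad\text{whereas}\qquad(1-2p)\,\theta\to\frac{\mu^2}{1-\mu}>z(\mu).
\]
\item \textbf{Unbalanced:} For fixed $p$ and $q\to0$, the difference $\theta-\xi$ is exponentially small in $1/q$, and
\[
\xi=x_0+\frac1{4p}-\frac1{2(1-2p)}+O(q).
\]
\item \textbf{Range of the simple estimate:} Along any sequence of pairs $(p,q)$ with $q\to0$, we have $x^*/x_0\to1$ if and only if $q/(1-2p)^2\to0$.
\end{itemize}
\end{theorem}

Sections~\ref{sec:belief}--\ref{sec:surprise} compute the surprise. Sections~\ref{sec:opt} and~\ref{sec:zero} prove Theorem~\ref{thm:main}, and Section~\ref{sec:approx} proves Theorem~\ref{thm:asym}.

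\subsection{Belief}\label{sec:belief}

Let $Z$ be Gryffindor's net number of goals from a given moment until the Snitch round. It is independent of the past and of who catches the Snitch. By~\eqref{eq:param}, for $|t|=1$,
\[
\E\,t^Z=\frac q{1-(1-q)(pt+r/t)}=\frac{(1-a)(1-b)}{(1-at)(1-b/t)}.
\]
Put $K=\frac{(1-a)(1-b)}{1-w}$, $A=\frac{1-b}{1-w}$, $B=\frac{1-a}{1-w}$ and $\pi(\delta)=\Pr[Z=\delta]$. Expanding the geometric series gives, for $j\ge0$,
\[
\pi(j)=Ka^j,\qquad \pi(-j)=Kb^j,\qquad \Pr[Z\ge j]=Aa^j,\qquad \Pr[Z\le-j]=Bb^j.
\]
Let $n=x+1$. When the game is in progress and the lead is $\delta$, the belief is
\[
u_\delta=p\Pr[\delta+Z>-n]+r\Pr[\delta+Z\ge n].
\]
Therefore
\begin{align}
u_{\delta+1}-u_\delta&=p\,\pi(-n-\delta)+r\,\pi(n-1-\delta)&&\text{for all }\delta,\label{eq:du}\\
u_\delta&=p+rAa^{n-\delta}-pBb^{n+\delta}&&\text{for }|\delta|<n,\label{eq:umid}\\
1-u_\delta&=B\,(pb^{n+\delta}+rb^{\delta-n+1})&&\text{for }\delta\ge n.\label{eq:utail}
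\end{align}
The case $\delta\le-n$ follows by exchanging the teams.

\subsection{Expected Number of Visits}

Every round is the last with probability $q$, so the expected number of rounds that start at lead $\delta$ is $v_\delta=\pi(\delta)/q$. The expected number of goals that move the lead between $\delta$ and $\delta+1$, in either direction, is
\[
e_\delta=(1-q)(pv_\delta+rv_{\delta+1})=\frac1{1-w}\times
\begin{cases}(1+b)a^{\delta+1},&\delta\ge0,\\ (1+a)b^{-\delta},&\delta<0.\end{cases}
\]

\subsection{Surprise}\label{sec:surprise}

\begin{claim}\label{cl:surp}
$\surp(x)=C\,\Psi(x)$, where $C=2prK/(1-w)^2>0$ and
\begin{equation}\label{eq:psi}
\Psi(x)=(1-w)^2+\Big\langle(1-w)^2\sum_{j=1}^xb^j+ab^x\big[1+a+2b+(1+b)(1-w)x\big]+(1-a)(bw)^{x+1}\Big\rangle.
\end{equation}
\end{claim}

\begin{proof}
The goal rounds contribute $\sum_\delta e_\delta(u_{\delta+1}-u_\delta)$. Splitting into the ranges $\delta<0$, $0\le\delta<n$ and $\delta\ge n$, we get
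\[
\sum_\delta e_\delta\,\pi(n-1-\delta)=\frac{Ka^n}{1-w}\Big[\frac{(1+a)b}{1-w}+(1+b)n+\frac{(1+b)w}{1-w}\Big].
\]
By~\eqref{eq:du} and the exchange of teams,
\[
\textbf{Non-Final}=\Big\langle\frac{pKb^n}{1-w}\Big[(1+a)n+\frac{a(1+2b+w)}{1-w}\Big]\Big\rangle .
\]

The Snitch round starts at lead $\delta$ with probability $\pi(\delta)$. Its expected surprise is then $1-u_\delta$ if $\delta\ge n$, and $u_\delta$ if $\delta\le-n$. If $|\delta|<n$, it is $p(1-u_\delta)+ru_\delta=2pr+(r-p)(u_\delta-p)$. We use~\eqref{eq:umid}, \eqref{eq:utail} and the sums
\begin{gather*}
\sum_{|\delta|<n}\pi(\delta)=1-\langle Bb^n\rangle,\qquad
\sum_{|\delta|<n}\pi(\delta)b^\delta=K\Big(n+\frac{w-w^n}{1-w}\Big),\\
\sum_{\delta\ge n}\pi(\delta)(1-u_\delta)=\frac{KB\,(pb^nw^n+rba^n)}{1-w},
\end{gather*}
together with their mirror images. They give
\[
\textbf{Final}=2pr+\Big\langle b^n\Big[-2prB-(r-p)pKB\Big(n+\frac{w-w^n}{1-w}\Big)+\frac{pK(aA+Bw^n)}{1-w}\Big]\Big\rangle.
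\]

Put $\sigma=(1+a)-(r-p)(1-a)=2r\rho(1+b)$. Adding the two parts,
\[
\surp(x)=2pr\big(1-\langle Bb^n\rangle\big)+\Big\langle\frac{pKb^n}{(1-w)^2}\Big[\sigma\big((1-w)n+w\big)+2a+2r(1-a)w^n\Big]\Big\rangle.
\]
The first term equals $2pr\sum_{|\delta|<n}\pi(\delta)=C(1-w)^2\big(1+\langle\sum_{j=1}^xb^j\rangle\big)$. Since $2a=2r\rho(a+b)$, the square bracket equals
$2r\rho\,[1+a+2b+(1+b)(1-w)x]+2r(1-a)w^n$. This is~\eqref{eq:psi}.
\end{proof}

We will work with the increment and with the advantage over the zero score:
\[
G_x=\Psi(x+1)-\Psi(x),\qquad F_x=\Psi(x)-\Psi(0)=\sum_{j=0}^{x-1}G_j .
\]
Both are symmetric polynomials in $a$ and $b$. Write $s_j=a^j+b^j$ for $j\in\mathbb Z$.

\begin{claim}\label{cl:FG}
For $x\ge0$,
\begin{equation}\label{eq:G}
G_x=\big\langle b^x(P-Qx-Rw^x)\big\rangle=b^x\big[P(1-\rho^x)-L(x)\big].
\end{equation}
For $x\ge2$,
\begin{equation}\label{eq:F}
\begin{split}
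\frac{F_x}w={}&-4-2s_1+\frac{(1-\rho)^2}\rho\sum_{j=1}^{x-2}s_j+(x-1)(1-w)(s_{x-1}+s_x)\\
&+s_x+ws_{x-3}+2ws_{x-2}+w^x(s_{x+1}-ws_x).
\end{split}
\end{equation}
\end{claim}

\begin{proof}
The increment of the expression inside $\langle\cdot\rangle$ in~\eqref{eq:psi} is $b^x(P-Qx-Rw^x)$, because
\begin{equation}\label{eq:Pquad}
b(1-w)^2-a(1-b)(1+a+2b)+w(1+b)(1-w)=b-(1-b^2)a-(1-b+b^2)a^2=P.
\end{equation}
The second form of~\eqref{eq:G} follows from $P+\hat P=-M$ and $\rho w=a^2$.

For~\eqref{eq:F}, telescoping gives
\[
(1-w)^2\sum_{j=1}^xb^j-(b-a)^2\sum_{j=1}^{x-2}b^j=(1-a^2)(b+b^2)-2ab^x(1+b)+a^2b^{x-1}(1+b+b^2+b^3).
\]
The last two terms on the right, added to $ab^x[1+a+2b+(1+b)(1-w)x]$, equal
\[
w\big[(x-1)(1-w)(b^{x-1}+b^x)+b^x+wb^{x-3}+2wb^{x-2}\big].
\]
Since $\Psi(0)=1-w^2+(1+w)s_1+s_1^2$, the terms of $F_x$ that do not involve $x$ add up to
\[
(1-w)^2+\langle(1-a^2)(b+b^2)\rangle-\Psi(0)=-4w-2ws_1 .
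\]
Finally, $(b-a)^2=w(1-\rho)^2/\rho$ and $\langle(1-a)(bw)^{x+1}\rangle=w^{x+1}(s_{x+1}-ws_x)$.
\end{proof}

\subsection{Optimal $x^*$}\label{sec:opt}

Three facts can be read from~\eqref{eq:G}. If $p=\frac12$, then $\rho=1$ and every $G_x$ is negative, which proves the symmetric case of Theorem~\ref{thm:main}. For every $p$, we have $G_x<0$ whenever $x\ge\theta$, so an optimal score exists and a positive one is less than $\theta+1$. Finally,
\begin{equation}\label{eq:G0}
F_1=G_0=-(M+R+\hat R)=-(1-w^2)\big[b^2(1-a)+a^2(1-b)\big]<0,
\end{equation}
so the score $1$ is never optimal. From now on $p<\frac12$, that is, $0<\rho<1$.

For real $x>0$, put $\Lambda(x)=L(x)/(1-\rho^x)$. Then $G_x=(b^x-a^x)(P-\Lambda(x))$ for integers $x\ge1$, and
\begin{equation}\label{eq:N}
\Lambda(x)=Qx+N(x),\qquad N(x)=(Q+\hat Q)\frac{x}{e^{\lambda x}-1}+\frac{M\rho^x+Rw^x+\hat Ra^{2x}}{1-\rho^x}>0.
\end{equation}

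\begin{claim}\label{cl:convex}
On $(0,\infty)$, the function $\Lambda$ is strictly convex and $N'\le-\frac\lambda2N$, with strict inequality.
\end{claim}

\begin{proof}
We have $\frac x{e^{\lambda x}-1}=\frac x2\coth\frac{\lambda x}2-\frac x2$, and $(z\coth z)''=2(z\coth z-1)/\sinh^2z>0$. For $t>0$, the function $t^x/(1-\rho^x)=\sum_{j\ge0}(t\rho^j)^x$ is convex. So $\Lambda$ is strictly convex.

Now multiply $N$ by $e^{\lambda x/2}$. The first term becomes a positive multiple of $x/\sinh(\lambda x/2)$, which is decreasing. The second has a negative derivative, because $a^2<w<\rho=e^{-\lambda}$. Hence $(e^{\lambda x/2}N)'<0$.
\end{proof}

\begin{claim}\label{cl:peak}
Suppose that some positive score is optimal. Then~\eqref{eq:root} has one or two positive roots, the largest root $\xi$ satisfies~\eqref{eq:twosided}, and the positive optimal scores are the integers in $[\xi,\xi+1]$. Also $G_j<0$ for all integers $j>\xi$.
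\end{claim}

\begin{proof}
Let $x>0$ be optimal. Then $x\ge2$ and $G_{x-1}\ge0\ge G_x$, so $\Lambda(x-1)\le P\le\Lambda(x)$. Since $\Lambda$ is strictly convex and tends to infinity, the equation $\Lambda=P$ has one or two roots, and $\Lambda>P$ on $(\xi,\infty)$. This gives the last assertion, and also $x-1\le\xi$. If $x<\xi$, strict convexity on $[x-1,\xi]$ would give $\Lambda(x)<P$. Thus $x\in[\xi,\xi+1]$. This interval contains a second integer only if $\xi$ is an integer. In that case $G_\xi=0$, so both integers are optimal.

Because $\Lambda>P$ to the right of $\xi$, we have $\Lambda'(\xi)\ge0$. Claim~\ref{cl:convex} then gives $Q\ge-N'(\xi)>\frac\lambda2N(\xi)$. Therefore
\begin{equation}\label{eq:gap}
\theta-\xi=N(\xi)/Q\in(0,2/\lambda).\qedhere
\end{equation}
\end{proof}

\paragraph{Comparison with the earlier bound} In~\cite{snitch}, $U=\max\{1,\theta_1\}$, where $\theta_1=-C_1/C_2+1/\ln(1/b)$ is the stationary point of the part $(C_1+C_2x)b^x$ of the surprise. By~\eqref{eq:G}, the increment of this part vanishes at $x=\theta$, so $\theta=-C_1/C_2+b/(1-b)$. Since $0<\frac1t-\frac1{e^t-1}<\frac12$ for $t>0$, we get $\theta<\theta_1<\theta+\frac12$. If a positive score $x^*$ is optimal, then $\theta>\xi\ge1$, so $U=\theta_1$ and
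\[
U-\frac12-\frac2\lambda<x^*\le\lceil\theta\rceil\le\lceil U\rceil .
\]

\subsection{The Zero Area and Monotonicity}\label{sec:zero}

In this section $F_x$ and $G_x$ are functions of $(b,\rho)\in(0,1)^2$, with $a=\rho b$. Let $\D=b\,\frac{\partial}{\partial b}-1$, where $\rho$ is held fixed. This operator multiplies a homogeneous function of $(a,b)$ of degree $d$ by $d-1$. If $\D f>0$ on an interval of values of $b$, then $f/b$ is strictly increasing there.

\begin{claim}\label{cl:Fb}
For $x\ge2$ and fixed $\rho$, the function $F_x/b^3$ is strictly increasing in $b$. Moreover, $F_2<0$.
\end{claim}

\begin{proof}
Apply $\D$ to~\eqref{eq:F}:
\begin{align*}
\D\frac{F_x}w={}&4+\frac{(1-\rho)^2}{\rho}\sum_{j=1}^{x-2}(j-1)s_j+(x-1)(1-w)\big[(x-2)s_{x-1}+(x-1)s_x\big]\\
&-2(x-1)w(s_{x-1}+s_x)+(x-1)s_x+(x-2)ws_{x-3}+2(x-1)ws_{x-2}\\
&+3xw^x(s_{x+1}-ws_x)-w^{x+1}s_x .
\end{align*}
The first line is at least $4$. The second is at least $-ws_x$, because $s_j$ decreases in $j$ and $w<1$. The third is at least $-w^{x+1}s_x$, because $s_{x+1}-ws_x=\langle(1-a)b^{x+1}\rangle>0$. As $s_x<2$, the total is positive. Since $w=\rho b^2$, the first assertion follows. For $x=2$ and $b=1$, the right side of~\eqref{eq:F} equals $-2(1-a)^2(1+a)<0$, which gives the second.
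\end{proof}

\begin{claim}\label{cl:Frho}
Fix $x\ge3$ and $b$. There is an integer $\ell$ such that $F_x/(\rho^\ell(1-\rho)^2)$ is strictly decreasing in $\rho\in(0,1)$.
\end{claim}

\begin{proof}
Write the polynomial $F_x$ as $f(\rho)=\sum_jf_j\rho^j$. Then
\[
\frac{f(\rho)}{(1-\rho)^2}=\sum_{i\ge0}d_i\rho^i,\qquad d_i=\sum_{j\le i}(i+1-j)f_j .
\]
It suffices to find $\ell$ with $d_i\ge0$ for $i<\ell$ and $d_i<0$ for $i\ge\ell$. Indeed, every term of $\sum_id_i\rho^{i-\ell}$ is then nonincreasing, and those with $i>\ell$ are strictly decreasing.

\emph{The coefficients.} Since $\Psi(0)$ is quadratic in $a$, formula~\eqref{eq:psi} shows that the coefficient $f_j/b^j$ of $a^j$ in $F_x$ is
\[
\begin{cases}
b^3+\dots+b^x,&j=0,\\
(1-b)^2,&3\le j<x,\\
(1-b)^2+b(1+b+x),&j=x,\\
b^2+b(1-b)x+b^{2x+2},&j=x+1,\\
(1-b)b^{x+1},&j=2x+2,
\end{cases}
\]
and that it vanishes for all other $j>x+2$. The listed coefficients are positive. We do not need $f_1$, $f_2$ or $f_{x+2}$.

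\emph{The sign of $d_{x+1}$.} Summing~\eqref{eq:G} at $a=b$ gives $f(1)=-2(1-b)^2g(b)<0$, where
\[
g(b)=\sum_{j=0}^{x-1}\big[b^{j+2}+j(1+b)^2b^{j+1}\big]+\sum_{j=3}^{3x+2}b^j .
\]
Because $F_x$ is symmetric in $a$ and $b$, we have $f'(1)=\frac b2\frac{\mathrm d}{\mathrm db}\big[-2(1-b)^2g(b)\big]$. Hence
\begin{align*}
d_{x+1}&=(x+2)f(1)-f'(1)+xf_{2x+2}\\
&=-(1-b)^2\big[(2x+4)g-bg'\big]-(1-b)\big[2bg-xb^{3x+3}\big].
\end{align*}
The second bracket is positive, as $g\ge3xb^{3x+2}$. Consider the first bracket. The first sum in $g$ has nonnegative coefficients and degree less than $2x+4$, so its contribution is nonnegative. The second sum contributes
\[
\sum_{j=3}^{3x+2}(2x+4-j)\,b^j\ \ge\ b^{2x+4}\sum_{j=3}^{3x+2}(2x+4-j)=\frac{3x(x+3)}2\,b^{2x+4}>0,
\]
where the inequality holds term by term. So $d_{x+1}<0$.

\emph{One change of sign.} We have $d_0=f_0>0$. Let $\ell\in\{1,\dots,x+1\}$ be the first index with $d_\ell<0$. The sequence $d_1,\dots,d_{x+1}$ is convex, since $d_i-2d_{i-1}+d_{i-2}=f_i>0$ for $3\le i\le x+1$. Thus $d_i<0$ for $\ell\le i\le x+1$. For $i\ge x+2$, we have $d_i-d_{i-1}=\sum_{j\le i}f_j\le f(1)<0$. So all later terms are negative as well.
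\end{proof}

We know that $F_1,F_2<0$. Changing first $b$ and then $\rho$, the two claims show that for every $x\ge1$,
\begin{equation}\label{eq:cross}
F_x(b,\rho)\ge0\quad\text{and}\quad(b,\rho)\prec(b',\rho')\qquad\Longrightarrow\qquad F_x(b',\rho')>0 .
\end{equation}
We need a similar property for the increments. The next claim restricts the region on which it has to be proved.

\begin{claim}\label{cl:region}
If $F_x(b,\rho)\ge0$ for some $x\ge1$, then $\rho<b$.
\end{claim}

\begin{proof}
By~\eqref{eq:cross}, it is enough to show that $F_x<0$ when $\rho=b$. In this case $a=b^2$, and
\[
P=b(1-b)(1+b^4),\qquad Q=b^2(1-b^2)(1-b^3),\qquad G_0=-b^2(1-b^3)(1-b^6).
\]
For $j\ge1$, use $1-b^j\le j(1-b)$ and $L(j)\ge Qj$ in~\eqref{eq:G}:
\[
G_j\le jb^j\big[P(1-b)-Q\big]=jb^{j+1}(1-b)^2(1-b-2b^2-2b^3).
\]
Since $\sum_{j\ge1}jb^{j+1}(1-b)^2=b^2$, we obtain
$F_x\le b^2\big[\max\{0,1-2b^3\}-(1-b^3)(1-b^6)\big]<0$.
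\end{proof}

\begin{claim}\label{cl:Gcross}
Let $x\ge2$ and $\rho<b$. If $G_x(b,\rho)\ge0$ and $(b,\rho)\prec(b',\rho')$, then $G_x(b',\rho')>0$.
\end{claim}

\begin{proof}
Put
\[
H=G_x/b^x=(P+\rho^x\hat P)-x(Q+\rho^x\hat Q)-(Rw^x+\hat Ra^{2x}).
\]
We show that raising $b$ within $(\rho,1)$, and lowering $\rho$, each turn $H\ge0$ into $H>0$.

\emph{Raising $b$.} It suffices to show that $\D H>0$ when $\rho<b$, that is, when $a<b^2$. By~\eqref{eq:Pquad}, $\D P=2ab^2(1-a)-a^2(1-b)^2$. By symmetry, $\D\hat P\ge-b^2(1-a)^2$. As $\rho^xb^2\le a^2$,
\[
\D(P+\rho^x\hat P)\ge2ab^2(1-a)-a^2(1-b)^2-a^2(1-a)^2\ge2a(1-a)(b^2-a)>0 .
\]
Let $T=w[b(1-a)+a(1-b)]$. Then
\[
-\D Q=2w\big[b(1-w)+a(1-b^2)\big]\ge2T,\qquad -\D\hat Q\ge0 .
\]
Each of $Rw^x$ and $\hat Ra^{2x}$ is a monomial of degree $2x+3$ times positive factors that decrease in $b$. Also, both $(1-bw)w^x$ and $(1-aw)a^{2x}$ are at most $(1-w^2)w\le\frac12$. Therefore
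\[
\D(Rw^x+\hat Ra^{2x})\le(2x+2)(Rw^x+\hat Ra^{2x})\le(x+1)T .
\]
Altogether $\D H>2xT-(x+1)T\ge0$.

\emph{Lowering $\rho$.} Fix $b$. By~\eqref{eq:Pquad}, $P$ is a concave quadratic in $\rho$. It equals $b$ at $\rho=0$ and $-b^2(1-b)^2$ at $\rho=1$. So $P=\gamma(\rho_1-\rho)(\rho+\rho_2)$ with $\gamma,\rho_2>0$ and $0<\rho_1<1$, and $H\ge0$ forces $\rho<\rho_1$. It suffices to show that
\[
\frac H{\rho(1-\rho)(1-\rho^x)}=\gamma\,\frac{\rho_1-\rho}{1-\rho}\Big(1+\frac{\rho_2}\rho\Big)
-\frac{xb(1-b^2)}{1-\rho^x}\cdot\frac{1-w}{1-\rho}
-\frac{J}{(1-\rho)^2}\cdot\frac{\rho^{x-1}}{1+\rho+\dots+\rho^{x-1}}
\]
is strictly decreasing on $(0,\rho_1)$, where
\[
J=a^2(1-b)^2+b^2(1-a)^2+xb(1-a^2)(1-w)+wb^{2x+1}(1-a)(1-bw)+aw^{x+1}(1-b)(1-a^2b).
\]
The first of the three terms is strictly decreasing. For $0\le t<1$, the ratio $(1-t\rho)/(1-\rho)$ is increasing, so the second term, taken without its minus sign, is increasing. For the third, write $1-a^2=(1+a)(1-a)$ and $1-a^2b=(1+a\sqrt b)(1-a\sqrt b)$. Each summand of $J$ is then a positive nondecreasing function of $\rho$ times at most two factors of the form $1-t\rho$ with $0\le t<1$. So $J/(1-\rho)^2$ is increasing. The last fraction is increasing too, which completes the proof.
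\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The symmetric case was proved in Section~\ref{sec:opt}.

\emph{Zero area.} Fix $p<\frac12$, and let $I$ be the set of $q$ for which some $F_x$ is positive. This set is open, and it is closed downwards by~\eqref{eq:order} and~\eqref{eq:cross}. By Claim~\ref{cl:region}, it omits all $q$ near $1$. It contains all small $q$: we have $\Psi(0)\le9$, while $\lim_{x\to\infty}\Psi(x)=(1-w)^2/K$ tends to infinity as $b\to1$. So $I=(0,q_c(p))$ for some $q_c(p)\in(0,1)$, and zero is optimal exactly when $q\ge q_c(p)$.

If $q>q_c(p)$ and $F_x\ge0$ for some $x\ge1$, then~\eqref{eq:cross} would put $q_c(p)$ in $I$. So zero is the only optimal score for such $q$. As $q\uparrow q_c(p)$, the optimal scores are positive and less than $\theta+1$, which stays bounded. One of them recurs along a sequence, and by continuity it is optimal at $q_c(p)$. For this score, \eqref{eq:cross} shows that $q_c(p')>q_c(p)$ whenever $p'<p$.

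The set $\{(p,q):q<q_c(p)\}=\bigcup_{x\ge1}\{F_x>0\}$ is open. The set $\{(p,q):q>q_c(p)\}=\bigcap_{x\ge1}\{F_x<0\}$ is also open, because $G_x<0$ for $x\ge\theta$ and so only finitely many $x$ matter near any point. Hence $q_c$ is continuous.

\emph{Positive optimum.} For $q\le q_c(p)$ a positive score is optimal, so Claim~\ref{cl:peak} applies. Such a score is at least $3$ because $F_1,F_2<0$.

\emph{Monotonicity.} Let $x$ be optimal for $(p,q)$ and $x'$ for $(p',q')$. We may assume $x>0$. Then $p<\frac12$, $x\ge3$, $F_x(b,\rho)\ge0$ and $G_{x-1}(b,\rho)\ge0$, and Claim~\ref{cl:region} gives $\rho<b$. By~\eqref{eq:cross}, $F_x(b',\rho')>0$, so $x'>0$. By Claim~\ref{cl:Gcross}, $G_{x-1}(b',\rho')>0$. Claim~\ref{cl:peak}, applied to $(p',q')$ and its root $\xi'$, now gives $x-1<\xi'\le x'$.
\end{proof}

\subsection{Approximating the Optimal Score}\label{sec:approx}

We now prove Theorem~\ref{thm:asym}.

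\paragraph{The limiting curve} For $0<\mu<1$ and $y\ge0$, let
\[
\varphi_\mu(y)=(1+y)e^{-y}\cosh(\mu y).
\]
The function $\frac1y\operatorname{arcosh}\frac{e^y}{1+y}$ is positive, tends to $1$ as $y\to0$ and as $y\to\infty$, and is less than $1$ for $y\ge1$. So its minimum $\mu_*$ exists and lies in $(0,1)$. Some $y>0$ has $\varphi_\mu(y)\ge\varphi_\mu(0)=1$ if and only if $\mu\ge\mu_*$. The same holds with both inequalities strict.

With $z=\mu y>0$, the derivative $\varphi_\mu'(y)$ has the sign of $\mu^2+\mu z-z\coth z$. This function of $z$ is strictly concave, and it is negative near $0$ and near infinity. So for $\mu\ge\mu_*$ the root $z(\mu)$ exists, and $z(\mu)/\mu$ is the only positive local maximizer of $\varphi_\mu$. Since $\coth z>1$, we have $z(\mu)<\mu^2/(1-\mu)$.

\paragraph{Near-balanced match-up} Let $p\to\frac12$ and $q/(1-2p)^2\to c\in(0,\infty)$, and put $\mu=(1+2c)^{-1/2}$. Write $a=e^{-k-m}$ and $b=e^{-k+m}$. Then $m=\lambda/2\sim1-2p$. By~\eqref{eq:param}, $\tanh k=\kappa$, and $\kappa^2\sim(1+2c)(1-2p)^2$. So $k\to0$ and $m/k\to\mu$. It follows that
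\[
P\sim4m,\qquad Q\sim4k(k-m),\qquad \hat Q\sim4k(k+m),\qquad m\theta\to\frac{\mu^2}{1-\mu}.
\]
Suppose that $kx$ stays bounded. In~\eqref{eq:psi}, the term $ab^x[\cdots]$ equals $4(1+kx)b^x+O(k)$, its mirror image equals $4(1+kx)a^x+O(k)$, and the remaining terms are $O(k)$. Hence, uniformly for bounded $kx$,
\begin{equation}\label{eq:scaling}
\Psi(x)=8\varphi_\mu(kx)+o(1).
\end{equation}
If $c<c_*$, then $\mu>\mu_*$, and~\eqref{eq:scaling} shows that zero is eventually not optimal.

Suppose next that a positive score $x^*$ is optimal along a sequence. As $x^*<\theta+1$, the numbers $kx^*$ are bounded. By~\eqref{eq:scaling}, each of their limit points $y$ is a global maximizer of $\varphi_\mu$. If $y=0$, then $\lambda\xi\to0$ along the corresponding subsequence, and~\eqref{eq:N} gives
\[
4m\sim P=\Lambda(\xi)\ge(Q+\hat Q)\frac\xi{e^{\lambda\xi}-1}\sim\frac{4k^2}m .
\]
This contradicts $\mu<1$. So $y>0$, which forces $c\le c_*$ and $y=z(\mu)/\mu$. Thus $(1-2p)x^*\to z(\mu)$, which proves the near-balanced statement. Taking $q=c(1-2p)^2$ with $c$ on either side of $c_*$ also gives $q_c(p)\sim c_*(1-2p)^2$.

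\paragraph{The end $p\to0$} Fix $t>0$ and let $1-q=tp$. Then $b\sim tp$, $a=O(b^2)$ and $w\sim b^3/t$. By~\eqref{eq:F}, uniformly in $x\ge3$,
\[
F_x=-4w+b^3+O(b^4)=b^3\big(1-4/t+o(1)\big).
\]
So zero is eventually the only optimal score if $t<4$, and is eventually not optimal if $t>4$. Hence $1-q_c(p)\sim4p$.

\paragraph{Unbalanced match-up} Put $\varepsilon=1-b$. By~\eqref{eq:param},
\begin{equation}\label{eq:theta}
\theta=\frac1{(1+b)(1-w)}\Big[\frac{(1-a)^2}{\rho q}-(1+a)\Big],\qquad
\varepsilon=\frac{q(1+w)}{1-a}\le\frac{2q}{1-\rho},\qquad x_0=\frac{1-\rho}{2\rho q}.
\end{equation}
Fix $p$ and let $q\to0$. Then
\[
\varepsilon=\frac q{1-2p}+O(q^2),\qquad \frac{(1-a)^2}{1-w}=1-\rho+O(q^2),\qquad \frac1{1+b}=\frac12\Big(1+\frac\varepsilon2\Big)+O(q^2).
\]
Substituting in~\eqref{eq:theta} gives $\theta=x_0+\frac1{4p}-\frac1{2(1-2p)}+O(q)$. By~\eqref{eq:twosided}, $\xi$ has order $1/q$. Since $N(\xi)=O(\xi\rho^\xi)$ and $Q$ has order $q$, formula~\eqref{eq:gap} shows that $\theta-\xi$ is exponentially small in $1/q$.

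\paragraph{Range of the simple estimate} Suppose that $q/(1-2p)^2\to0$. The function $q_c(p)/(1-2p)^2$ is continuous and positive, and has positive limits at both ends of $(0,\frac12)$. So eventually $q<q_c(p)$. As $1-\rho\ge1-2p$, we have $q=o((1-\rho)^2)$ and $\varepsilon=o(1-\rho)$. Thus $1-a\sim1-w\sim1-\rho$, and~\eqref{eq:theta} gives $\theta\sim x_0$. Moreover $(1-\rho)x_0\to\infty$ and $\lambda\ge1-\rho$, so $1+2/\lambda=o(x_0)$. Theorem~\ref{thm:main} now gives $x^*\sim x_0$.

Conversely, suppose that $q\to0$ and $x^*/x_0\to1$, but $q/(1-2p)^2\to c\in(0,\infty]$ along a subsequence. Along it $p\to\frac12$ and eventually $x^*>0$, so $c\le c_*$. With $\mu=(1+2c)^{-1/2}$,
\[
\lim\,(1-2p)x^*=z(\mu)<\frac{\mu^2}{1-\mu}<\frac{2\mu^2}{1-\mu^2}=\frac1c=\lim\,(1-2p)x_0,
\]
a contradiction. This completes the proof of Theorem~\ref{thm:asym}.\qed

\section{Conclusion and Discussion}

In the Quidditch model of~\cite{snitch}, the designer has at most two scores to compare, namely $0$ and $\lceil\xi\rceil$. One curve decides between them, and the optimal score moves monotonically with the imbalance and with the expected length of the game.

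The choice does not change gradually. A Snitch worth one or two points is always worse than a Snitch worth nothing. For nearly equal teams, a bonus starts to help only when the expected number of rounds reaches about $2.83/(1-2p)^2$, and the best bonus is then already about $2.30/(1-2p)$.

We have found the behavior of $q_c$ at both ends, but not a closed form for it, and we do not claim that $3$ is the best lower bound on a positive optimal score. Our proofs assume that $p$ is known and constant, and that it is the same for goals and for the Snitch. They do not cover the model of multiplayer online battle arena games that~\cite{snitch} studies numerically, where an early lead raises the chance of taking later rounds. It would be interesting to know whether the optimal reward is monotone in that model too.

\end{document}
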